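# Dimension-independent convergence of MALA-within-Gibbs from a cold start for total variation deblurring with singular blur

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the local and parallel MALA-within-Gibbs (MLwG) sampler of Flock, Liu, Dong and Tong for deblurring with a total variation (TV) prior. Its known convergence guarantee requires a diagonally dominant, hence invertible, blur and a prior that is weak relative to its smoothing. We remove both requirements. We consider two-dimensional periodic images, a fixed finitely supported blur kernel with nonzero sum, any fixed noise level and prior weight, and bounded data. The step size may be any fixed value below the stability limit of the likelihood. We prove that after $k$ cycles from a bounded initial image, the law of any $N$ pixels is within $CNe^{-ck}$ of their posterior marginal in total variation distance. The constants are not explicit, but they do not depend on the image size. An image with $d$ pixels therefore mixes in $O(\log d)$ cycles, and we prove a matching lower bound. The result includes the unsmoothed TV posterior, provided the gradient in the proposal is smoothed.

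## 1. Introduction

Bayesian deblurring with a TV prior leads to a log-concave posterior in which only nearby pixels interact. Flock, Liu, Dong and Tong [1] exploit this by updating square blocks with the Metropolis-adjusted Langevin algorithm (MALA), in four parallel stages per cycle. In their experiments, the burn-in does not grow with the image.

Their convergence result [1, Section 4] builds on [2]. It assumes that $A^{\rm T}A$ is $c$-diagonally block dominant and that $\lambda/\delta\ge 64m/(c\sqrt\varepsilon)$. Here $A$ is the blur, $\lambda$ the noise precision, $\delta$ the prior weight, $m$ the block side and $\varepsilon$ the smoothing parameter. The first condition excludes every singular blur, and the second excludes the limit $\varepsilon\to0$. In the cameraman experiment of [1], $\lambda/\delta$ is about $280$, while for a normalized blur the condition asks for more than $10^6$.

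Related results do not cover this regime. The dimension-independent bounds in [3, 4] need strong log-concavity. Error bounds for Langevin methods with non-smooth priors [5, 6, 7] grow polynomially with the dimension. Logarithmic mixing of lattice systems is usually derived from a uniform logarithmic Sobolev inequality or entropy factorization [8, 9, 10]. If $A$ is singular, the posterior has only exponential tails along $\ker A$, so it satisfies no logarithmic Sobolev inequality. A spectral gap alone is also insufficient, because a start whose density ratio is $e^{Cd}$ then costs order $d$ cycles.

**Contributions.** For periodic images with bounded data and a bounded initial state (Assumption 2.1), we prove the following.

- Every marginal of the MLwG chain converges geometrically, at a rate that is independent of the image size and of the smoothing. The blur may be singular, and $\lambda$ and $\delta$ are unrelated.
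- The whole image mixes in order $\log d$ cycles, and no faster.
- The same holds for the exact TV posterior when only the proposal is smoothed.

The main difficulty is to show that the energy released during burn-in does not concentrate in a few very large pixels. We show that it spreads diffusively, up to logarithmic factors, by developing a large deviation version of the two-dimensional free energy method of Holley and Stroock [11]. We also use stochastic localization [12, 13], Lyapunov functions as in [14], the Helffer–Sjöstrand approach to covariances [15], and the idea of the detectability lemma [16].

**Notation.** Greek letters $\alpha,\beta$ denote pixels and $i$ denotes a block. We write $|\cdot|$ for the Euclidean norm or the number of pixels in a set, and $\|\mu-\nu\|_{\rm tv}=\sup_S|\mu(S)-\nu(S)|$. Distances between pixels, and between blocks, are periodic $\ell^\infty$ distances.

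**Outline.** Section 2 describes the model and the sampler. Section 3 states the main theorem, and Section 4 derives it from three local estimates. Section 5 concludes. The remaining proofs are in Appendix A.

## 2. Preliminaries

### 2.1. Problem setting

The pixels form the torus $(\mathbb Z/n\mathbb Z)^2$, and $d=n^2$. The matrix $A$ is periodic convolution with a point spread function $\mathsf p$ supported in $[-r,r]^2$, $r\ge1$, with Fourier symbol $\hat{\mathsf p}$. The vector $D_\alpha x\in\mathbb R^2$ contains the two periodic forward differences at $\alpha$. For $\varepsilon\in[0,1]$, put
$$
V^\varepsilon=\sum_\alpha V_\alpha,\qquad V_\alpha(x)=\frac\lambda2\big((Ax)_\alpha-y_\alpha\big)^2+\delta\,\psi(D_\alpha x),\qquad \psi(z)=\sqrt{|z|^2+\varepsilon}.
$$
We write $V=V^\varepsilon$. The posterior is $\pi\propto e^{-V}$.

The image is divided into $m\times m$ blocks with $m>2r$, so only adjacent blocks interact. We allow some blocks to be *fixed* at their initial values. In that case $\pi$ denotes the conditional law of the remaining, *free*, blocks. The main case has no fixed blocks.

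### 2.2. MALA-within-Gibbs

Choose $\varepsilon'\in(0,1]$ and let $g_i=\nabla_iV^{\varepsilon'}$. An update of block $i$ proposes
$$
z_i=x_i-\tau g_i(x)+\sqrt{2\tau}\,\xi,\qquad \xi\sim\mathcal N(0,I),
$$
and applies the Metropolis–Hastings rule for $\pi$. Call this kernel $P_i$ and its rejection probability $\mathsf r_i(x)$.

Color the blocks $1,\dots,4$ by the parities of their coordinates. A *cycle* $P$ updates the free blocks of colors $1,2,3,4$ in this order. For $\varepsilon'=\varepsilon$ this is the local and parallel algorithm of [1] with a fixed step size. For $\varepsilon=0$ it targets the exact TV posterior.

**Assumption 2.1.** We have $\sum\mathsf p\neq0$, $\lambda,\delta>0$, and
$$
0<\tau<\frac{2}{\lambda\|\hat{\mathsf p}\|_\infty^2}.
$$
The side $n\ge 8m$ is a multiple of $2m$. The data and the initial image satisfy $\|y\|_\infty,\|x^0\|_\infty\le R$.

Positive constants $c,C$ depend only on $\mathsf p,m,\lambda,\delta,\tau,R$ and may change from line to line. The threshold in "$k$ large" may also depend on $\varepsilon'$.

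**Lemma 2.2.** Let $\gamma=1/(16r)$. For every image $x$:

(a) $|x_\alpha|\le C\sum_{\operatorname{dist}(\alpha,\beta)\le r}\big(|(Ax)_\beta|+|D_\beta x|\big)$.

(b) $|Ax|\ge c|x|$ if $x$ is supported in a square of side $7m$.

(c) $|x|\le CL^{-\gamma}\|x\|_1+CL^{1/2}|Ax|$ for $1\le L\le4n$.

A *patch* is a set of free blocks inside a square of side $7m$. A *patch kernel* $G$ updates each of its blocks once, in some order. It preserves the conditional law $\rho$ of the patch, and its adjoint $G^*$ uses the reverse order.

**Lemma 2.3.** Consider an update $x\to x'$ of block $i$ with noise $\xi$, and let $g=g_i(x)$.

(a) $V(x')-V(x)+c\big(|g|^2+|x'-x|^2\big)\le C(1+|\xi|^2)$.

(b) $e^{-C(1+|g|^2)}\le\mathsf r_i(x)\le1-c$, and rejection is possible only if $|g|\le C(1+|\xi|)$.

(c) Every patch kernel has norm at most $1-c$ on mean-zero functions in $L^2(\rho)$, whatever the values outside the patch.

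Both lemmas are proved in Appendix A.1.

## 3. Dimension-independent convergence from a cold start

**Theorem 3.1.** Under Assumption 2.1, there are constants $c>0$ and $C'<\infty$, independent of $n$ and $\varepsilon$, with the following properties. The constant $C'$ may depend on $\varepsilon'$, but $c$ does not. Let $x^k$ be the state after $k$ cycles.

(i) For every set $\Lambda$ of pixels and every $k\ge0$,
$$
\big\|\operatorname{Law}(x^k_\Lambda)-\pi_\Lambda\big\|_{\rm tv}\le C'|\Lambda|\,e^{-ck}.
$$

(ii) If no block is fixed, $d\ge C'$ and $k\le(\log d)/C'$, then
$$
\|\operatorname{Law}(x^k)-\pi\|_{\rm tv}\ge1-e^{-\sqrt d}.
$$

Thus the burn-in needed for a local statistic, such as a pixelwise credible interval, does not depend on the image size. Sampling the whole image to fixed accuracy takes order $d\log d$ block updates.

**Remark 3.2.** For a nonnegative normalized blur and $\lambda=10^4$, the step size condition reads $\tau<2\times10^{-4}$. The step size $7.44\times10^{-6}$ used in [1] satisfies it.

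## 4. Local equilibration

For a set $\Theta$ of free blocks, let $\pi^\Theta$ be the conditional law of $x_\Theta$ given the rest, and let $\Pi_\Theta$ be the kernel that resamples from it. Define
$$
\operatorname{Ent}_\Theta(\mu)=\mathrm{KL}(\mu\,|\,\mu\Pi_\Theta),\qquad \operatorname{Var}_\Theta f=\int(f-\Pi_\Theta f)^2\,d\nu ,
$$
where $\nu$ is a finite reference measure invariant under $\Pi_\Theta$. Both quantities increase with $\Theta$.

Fix a central block, and let $\Theta_j$ consist of the free blocks within distance $j$ of it. By greedy coloring, split the free blocks into at most $15^2$ *classes* $\mathcal C$, so that distinct blocks in a class are at distance at least $8$.

### 4.1. Factorization with a buffer

**Proposition 4.1.** Let $B\ge C\log(j+2)$ be an integer, $\Theta=\Theta_j$ and $\Theta^-=\Theta_{j-B^2}$.

(a) If the values on $\Theta_{j+1}\setminus\Theta$ are bounded by $B$, then $\int e^{c|x_\alpha|}d\pi^\Theta\le C$ for $\alpha\in\Theta^-$.

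(b) If $\operatorname{Ent}_\Theta(\mu)<\infty$ and the values on $\Theta_{j+1}$ are $\mu$-almost surely bounded by $B$, then
$$
\operatorname{Ent}_{\Theta^-}(\mu)\le CB\sum_{\mathcal C}\operatorname{Ent}_{\mathcal C\cap\Theta}(\mu)+1 .
$$

(c) If $\nu=\nu\Pi_\Theta$ and $f$ is bounded, then
$$
\operatorname{Var}_{\Theta^-}f\le C\sum_{i\in\Theta}\operatorname{Var}_if+CB\sum_{i\in\Theta\setminus\Theta^-}\operatorname{Var}_if+\|f\|_\infty^2\,\nu\Big(\max_{\alpha\in\Theta_{j+1}}|x_\alpha|>B\Big).
$$

*Proof.* See Appendices A.2 and A.3. ∎

### 4.2. Truncated cycles

The *truncated cycle* $P_{[j]}$ updates the blocks of color $\sigma$ in $\Theta_{j-\sigma}$, for $\sigma=1,\dots,4$. Given a large $k$, set
$$
j_s=2k^3(4k-s),\qquad \mu_s=\delta_xP_{[j_0]}\cdots P_{[j_{s-1}]}\quad(0\le s\le3k),\qquad \Theta_*=\Theta_{j_{3k}} .
$$
Updates of non-adjacent blocks commute. Together with any update, the truncated cycles contain all earlier updates of the same and adjacent blocks. Hence
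$$
P^{3k}=P_{[j_0]}\cdots P_{[j_{3k-1}]}\,P_{\rm rest}\tag{4.1}
$$
for a Markov kernel $P_{\rm rest}$.

By Lemmas 2.2(a) and 2.3(a), any sequence of updates inside $\Theta_j$ that starts from $x$ keeps the pixels of $\Theta_j$ bounded by
$$
C\Big(1+j^2+|x_{\Theta_{j+1}}|^2+\sum_{\rm updates}(1+|\xi|^2)\Big).\tag{4.2}
$$

Call $x$ *admissible* if its restriction to $\Theta_{j_0+1}$ has sum of squares at most $C_0k$ on every square of side $\lceil\sqrt k\rceil$. The constant $C_0$ is chosen in Section 4.3.

**Proposition 4.2.** Let $k$ be large, $k\le n^4$, and $x$ admissible. With probability at least $1-2e^{-k}$, all pixels of $\Theta_{j_0}$ stay bounded by $k^{1-\gamma/5}$ during the first $2k$ truncated cycles.

**Proposition 4.3.** Let $k$ be large. Suppose that either $k\le n^4$ and $x$ is admissible, or $k>n^4$ and $\|x\|_\infty\le R$. Then
$$
\|\mu_{3k}-\mu_{3k}\Pi_{\Theta_*}\|_{\rm tv}\le e^{-ck}.
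$$

These are proved in Appendices A.4–A.6. The exponent below one in Proposition 4.2 is essential. By Proposition 4.1(b), entropy decays on a time scale comparable, up to logarithms, to the largest pixel value. This must be much smaller than $k$.

### 4.3. Proof of Theorem 3.1

*Upper bound.* Let $k\le n^4$ be large, and let $x,x'$ be admissible images that differ only in the central block. Run the truncated cycles from both with the same randomness. The results agree outside $\Theta_{12k}\subset\Theta_*$, so $\mu_{3k}\Pi_{\Theta_*}=\mu'_{3k}\Pi_{\Theta_*}$. Proposition 4.3 and (4.1) give
$$
\|P^N(x,\cdot)-P^N(x',\cdot)\|_{\rm tv}\le2e^{-ck},\qquad N\ge3k.\tag{4.3}
$$

Take $k=\lfloor N/3\rfloor$. The law on $\Lambda$ after $N$ cycles depends on at most $CN^2|\Lambda|$ initial pixels. Change these one at a time from their values in $x^0$ to their values in $x^1$.

In every intermediate image, each pixel is bounded by $C(1+\sum|\xi|)$, where the sum is over the first-cycle noises within block distance $4$. Choose $C_0$ large. By the chi-square tail bound, two consecutive images are admissible around the changed pixel except with probability $Ck^8e^{-k}$. Hence (4.3) yields
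$$
\|\operatorname{Law}(x^N_\Lambda)-\operatorname{Law}(x^{N+1}_\Lambda)\|_{\rm tv}\le C|\Lambda|e^{-cN}.
$$
Once $k>n^4$, the truncated cycles are full cycles and $\Theta_*$ contains every free block. Proposition 4.3 then bounds the distance to $\pi$ directly. Summing the preceding estimate up to that time proves (i) for large $N$. Enlarging $C'$ covers the remaining $N$.

*Lower bound.* Let $\mathbb E^{(i)}$ refer to the chain in which block $i$ is fixed. By (4.2), applied to the updates that can influence $x^s_\alpha$, we have $\mathbb E^{(i)}|x^s_\alpha|^4\le C(1+s)^{12}$. The stationary law has bounded fourth moments by Proposition 4.1(a) with $j$ large. Part (i) and Cauchy–Schwarz therefore bound $\mathbb E^{(i)}|x^s_\alpha|^2$ uniformly in $s$, $\alpha$ and $n$.

In the original chain, block $i$ rejects its first $k$ proposals with probability $\mathbb E^{(i)}\prod_{s\le k}\mathsf r_i$, where $\mathsf r_i$ is evaluated when the block is due. By Lemma 2.3(b) and Jensen's inequality, this is at least $e^{-C''k}$, with $C''$ independent of $n$.

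These events are independent for blocks more than $10k$ apart. Some block has therefore not moved, with probability at least $1-\exp(-cdk^{-2}e^{-C''k})$. Under $\pi$, the probability that some block equals its initial value is zero. This proves (ii). ∎

## 5. Conclusions

For bounded data and a bounded start, MLwG converges at a dimension-independent rate without diagonal dominance and without any relation between $\lambda$, $\delta$ and $\varepsilon$.

Several restrictions remain. The proof uses two spatial dimensions and periodic convolution, with a point spread function that is fixed in pixel units. The constants are not explicit and may be very large. They depend on $R$, so the theorem gives no uniform bound for unclipped Gaussian noise, whose maximum grows like $\sqrt{\log d}$.

## References

1. R. Flock, S. Liu, Y. Dong, X. T. Tong, *Local MALA-within-Gibbs for Bayesian image deblurring with total variation prior*, arXiv:2409.09810.
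2. X. T. Tong, M. Morzfeld, Y. M. Marzouk, *MALA-within-Gibbs samplers for high-dimensional distributions with sparse conditional structure*, SIAM J. Sci. Comput. 42 (2020).
3. T. Cui, S. Liu, X. T. Tong, *Stein's method for marginals on large graphical models*, arXiv:2410.11771.
4. F. Ascolani, H. Lavenant, G. Zanella, *Entropy contraction of the Gibbs sampler under log-concavity*, arXiv:2410.00858.
5. A. Durmus, É. Moulines, M. Pereyra, *Efficient Bayesian computation by proximal Markov chain Monte Carlo*, SIAM J. Imaging Sci. 11 (2018).
6. A. Habring, M. Holler, T. Pock, *Subgradient Langevin methods for sampling from non-smooth potentials*, arXiv:2308.01417.
7. S. Wang, Z. Lu, *Preconditioned implicit midpoint Langevin sampling for non-smooth Bayesian imaging*, arXiv:2611.09980.
8. D. Stroock, B. Zegarlinski, *The logarithmic Sobolev inequality for discrete spin systems on a lattice*, Comm. Math. Phys. 149 (1992).
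9. P. Caputo, D. Parisi, *Block factorization of the relative entropy via spatial mixing*, arXiv:2004.10574.
10. A. Blanca, M. T. Rafid, *Optimal mixing of the systematic scan dynamics via approximate tensorization of entropy*, arXiv:2609.05750.
11. R. Holley, D. Stroock, *In one and two dimensions, every stationary measure for a stochastic Ising model is a Gibbs state*, Comm. Math. Phys. 55 (1977).
12. Y. Chen, R. Eldan, *Localization schemes: a framework for proving mixing bounds for Markov chains*, FOCS 2022.
13. P. Caputo, Z. Chen, D. Parisi, *Factorizations of relative entropy using stochastic localization*, arXiv:2503.19419.
14. D. Bakry, F. Barthe, P. Cattiaux, A. Guillin, *A simple proof of the Poincaré inequality for a large class of probability measures*, Electron. Commun. Probab. 13 (2008).
15. B. Helffer, J. Sjöstrand, *On the correlation for Kac-like models in the convex case*, J. Stat. Phys. 74 (1994).
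16. D. Aharonov, I. Arad, Z. Landau, U. Vazirani, *The detectability lemma and quantum gap amplification*, STOC 2009.
17. M. Hairer, J. Mattingly, *Yet another look at Harris' ergodic theorem for Markov chains*, Progr. Probab. 63 (2011).
18. G. Roberts, J. Rosenthal, *Geometric ergodicity and hybrid Markov chains*, Electron. Commun. Probab. 2 (1997).
19. D. Cordero-Erausquin, M. Fradelizi, B. Maurey, *The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems*, J. Funct. Anal. 214 (2004).
20. S. Verdú, *Mismatched estimation and relative entropy*, IEEE Trans. Inform. Theory 56 (2010).
21. K. Marton, *An inequality for relative entropy and logarithmic Sobolev inequalities in Euclidean spaces*, J. Funct. Anal. 264 (2013).

## Appendix A. Proofs

### A.1. Proofs of Lemmas 2.2 and 2.3

*Lemma 2.2.* For (a), $(\sum\mathsf p)x_\alpha-(Ax)_\alpha$ is a fixed combination of differences within distance $r$ of $\alpha$. For (b), no wrap-around occurs, and a product of nonzero polynomials is nonzero.

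For (c), up to a monomial factor, $\hat{\mathsf p}$ is a polynomial of degree at most $2r$ in each of $z_1,z_2$. Suppose $z_2$ is at distance at least $t\le1$ from the roots of the leading coefficient in $z_1$, and $z_1$ is at distance at least $t$ from the roots of $\hat{\mathsf p}(\cdot,z_2)$. Then $|\hat{\mathsf p}|\ge ct^{4r}$. The other frequencies form a fraction at most $C(t+1/n)$ of the grid. Parseval's identity gives
$$
|x|^2\le C(t+1/n)\|x\|_1^2+Ct^{-8r}|Ax|^2 .
$$
Take $t=L^{-2\gamma}$. ∎

*Lemma 2.3.* Let $K$ be the diagonal block of $\lambda A^{\rm T}A$, so that $cI\preceq K\preceq(2/\tau-c)I$. Put $\Delta=z_i-x_i$ and $e=g_i(z)-g$. The TV gradients are bounded, so $e=K\Delta+O(1)$. The logarithm of the Metropolis–Hastings ratio is
$$
\begin{aligned}
\Xi&=V(x)-V(z)+\langle\Delta,g_i(z)\rangle-\sqrt{\tau/2}\,\langle\xi,e\rangle-\tfrac\tau4|e|^2\\
&=\tfrac12\langle\Delta,K\Delta\rangle-\tfrac\tau4|K\Delta|^2-\sqrt{\tau/2}\,\langle\xi,K\Delta\rangle+O(1+|\Delta|+|\xi|).
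\end{aligned}
$$
Thus $\Xi\ge c|\Delta|^2-C(1+|\xi|^2)$. Substituting $\sqrt{2\tau}\,\xi=\Delta+\tau g$ also shows that $\Xi\le-1$ when $|\xi|\ge C(1+|g|)$. These two bounds give (b), and (a) for a rejected proposal. For an accepted proposal, (a) follows from
$$
V(z)-V(x)=\langle g,\Delta\rangle+\tfrac12\langle\Delta,K\Delta\rangle+O(|\Delta|)\le-c|g|^2+C(1+|\xi|^2).
$$

On a patch, let $u_*$ minimize the conditional potential, and put $H(u)=V(u)-V(u_*)$. By Lemma 2.2(b), $H$ is uniformly strongly convex, and
$$
c|u-u_*|^2\le H(u)\le C(1+|u-u_*|^2),\qquad H(u)\le C\Big(1+\sum_i|g_i(u)|^2\Big).
$$
The drift of a block at its update differs from $g_i(u)$ by at most $C(1+\sum|x'-x|)$, summed over the preceding updates. Adding (a) over the patch therefore gives
$$
\int \exp\big(c_1[H(u')-(1-c)H(u)]\big)\,G(u,du')\le C\tag{A.1}
$$
for a small $c_1>0$, and likewise for $G^*$.

Hence $GG^*H\le(1-c)H+C$. From any fixed sublevel set of $H$, accepting all proposals gives a density bounded below on the unit ball around $u_*$. Harris' theorem [17] makes $GG^*$ geometrically ergodic at a uniform rate. For a reversible kernel, this rate bounds the norm on mean-zero functions in $L^2$ [18]. This proves (c). ∎

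### A.2. Curvature away from the boundary

**Lemma A.1.** There is a constant $\theta_0>0$ with the following property. In the setting of Proposition 4.1(a), let
$$
\nu\propto e^{-U}\propto\exp\Big(\langle\theta,x\rangle-\tfrac12\sum_\alpha s_\alpha x_\alpha^2\Big)\pi^\Theta,\qquad\|\theta\|_\infty\le\theta_0,\quad 0\le s_\alpha\le1 .
$$
Then $\int e^{c|x_\alpha|}d\nu\le C$ for $\alpha\in\Theta^-$, and $\operatorname{Cov}_\nu(x_{\Theta^-})\preceq CI$. If $s_\alpha\ge t$ on $\Theta\setminus\Theta^-$ for some $t\in(0,1]$, then, with the conditionals of $\nu$,
$$
\operatorname{Var}_\nu f\le C\sum_{i\in\Theta^-}\operatorname{Var}_if+\frac Ct\sum_{i\in\Theta\setminus\Theta^-}\operatorname{Var}_if.\tag{A.2}
$$

*Proof.* We may assume $\varepsilon>0$, since for fixed $n$ the potentials converge uniformly as $\varepsilon\to0$. Extend $x$ by zero outside $\Theta$, and let $\omega$ contain the outside values within distance $2r$ of $\Theta$.

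Fix $\alpha$ within distance $r$ of $\Theta^-$. On a square of radius $L\ge1$ around $\alpha$, the sum of squares of $\omega$ is at most $CL^2$. Indeed, fixed blocks are bounded by $R$. The ring $\Theta_{j+1}\setminus\Theta$ contributes at most $CLB^2$, and only when $L\ge cB^2$.

*Step 1: an inward force at every scale.* Use the scales $L=(2r+2)4^a$, $a\ge0$, up to the first one that is at least $n$. We call this the top scale. Put
$$
\chi(\beta)=\min\{1,(2-\operatorname{dist}(\alpha,\beta)/L)_+\},\qquad N_L=(1+|\chi x|^2)^{1/2},\qquad v=\chi^2x .
$$
Let $e_L=L^2+L^{-2}N_{4L}^2$, except that $e_L=L^2$ at the top scale, where $\chi\equiv1$. We have
$$
\langle Av,Ax\rangle-|A\chi x|^2=\tfrac12\sum_{\beta,\beta'}(A^{\rm T}A)_{\beta\beta'}(\chi_\beta-\chi_{\beta'})^2x_\beta x_{\beta'}\ge-Ce_L,
$$
and $|Av|\le|A\chi x|+C\sqrt{e_L}$. The terms containing $y$ and $\omega$ are at most $CL|Av|$. So the likelihood contributes at least $c|Av|^2-Ce_L$ to $\langle v,\nabla U\rangle$.

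Since $|\nabla\psi|\le1$ and $\langle z,\nabla\psi(z)\rangle\ge|z|-1$, the prior contributes at least $\delta\sum_\beta|D_\beta v|-Ce_L$. Here commuting $\chi^2$ with $D$ costs at most $CN_{4L}\le Ce_L$, and nothing at the top scale.

By Lemma 2.2(a), $\|v\|_1\le CL|Av|+C\sum_\beta|D_\beta v|$. For small $\theta_0$, Lemma 2.2(c) now gives a constant $c_0>0$ such that
$$
\langle v,\nabla U\rangle\ge c\big(\|v\|_1+|Av|^2\big)-Ce_L\ge2\vartheta_L|v|-Ce_L,\qquad\vartheta_L=c_0L^\gamma .
$$

*Step 2: a Lyapunov function.* Let $\mathcal L=\Delta-\nabla U\cdot\nabla$ be the Langevin generator. Put $W_L=\exp(\vartheta_L(N_L-L^2))$ and $\sigma=c_0^2/4$. We have $\nabla N_L=v/N_L$, $|v|\le N_L$ and $\Delta N_L\le CL^2/N_L$. Hence
$$
\frac{\mathcal LW_L}{W_L}\le\frac{\vartheta_L}{N_L}\big(-\vartheta_L|v|+Ce_L\big).
$$
Take a large constant $T$ and distinguish three cases.

- If $L$ is not the top scale and $N_{4L}\ge TL^2$, then $W_L\le e^{-c\vartheta_LN_{4L}}W_{4L}$. For large $T$, this gives $(\mathcal L+\sigma)W_L\le\frac\sigma2W_{4L}$.
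- Otherwise $e_L\le CL^2$. If also $N_L\le L^2/2$, then $(\mathcal L+\sigma)W_L\le CL^3e^{-cL^2}$.
- In the remaining case $N_L>L^2/2$. Below the top scale, $|v|\ge|\chi x|^2/N_{4L}\ge N_L/(4T)$ and $N_L\le TL^2$. At the top scale, $|v|\ge N_L/2$. In both situations $(\mathcal L+\sigma)W_L\le0$, unless $L$ and $N_L$ are both bounded by a constant.

Summing, $W=\sum_LW_L$ satisfies $\mathcal LW\le-\frac\sigma2W+C$. Thus $\int W\,d\nu\le C$, which gives the exponential moment.

For compactly supported smooth $f$, integration by parts gives $\int(-\mathcal LW/W)f^2d\nu\le\int|\nabla f|^2d\nu$ [14]. Consequently,
$$
\int f^2d\nu\le C\int|\nabla f|^2d\nu+C\int_{\mathcal K_\alpha}f^2d\nu,\tag{A.3}
$$
where $\mathcal K_\alpha$ is the event that all pixels within distance $2r+2$ of $\alpha$ are bounded by a suitable constant.

*Step 3: curvature of the prior.* Let $\phi\in C_c^\infty(\mathbb R^\Theta)$, $u=\nabla\phi$ and $f=D_\alpha u$. We claim that
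$$
\int_{\mathcal K_\alpha}|f|^2d\nu\le C\int|\nabla f|^2d\nu+C\int\big\langle f,\nabla^2\psi(D_\alpha(x+\omega))f\big\rangle d\nu.\tag{A.4}
$$

Suppose at least two of the three pixels in $D_\alpha$ are free. Vary two of them over a sufficiently large bounded square, holding everything else fixed. On this square the density is comparable to a constant, and $z=D_\alpha(x+\omega)$ covers the annulus $1\le|z|\le2$. On the annulus, $\nabla^2\psi\preceq I$ and $\int\nabla^2\psi\,dz\succeq cI$, uniformly in $\varepsilon$. The Poincaré inequality on the square controls $f$ minus its mean, and the annulus controls the mean. This gives (A.4).

If only one pixel is free, then $z$ moves along a line parallel to $f$. The second derivative of $\psi$ along this line has integral at least $c$ on a large bounded interval. Then (A.4) follows from the fundamental theorem of calculus. If no pixel is free, $f=0$.

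Bochner's identity reads
$$
\int(\mathcal L\phi)^2d\nu=\int\big(\|\nabla^2\phi\|_{\rm F}^2+\langle u,\nabla^2U\,u\rangle\big)d\nu .
$$
Sum (A.3) and (A.4) over $\alpha$, and apply Lemma 2.2(a) to $u$. We obtain
$$
\int(\mathcal L\phi)^2d\nu\ge c\int\Big(\|\nabla^2\phi\|_{\rm F}^2+|\nabla_{\Theta^-}\phi|^2+\sum_\alpha s_\alpha(\partial_\alpha\phi)^2\Big)d\nu.\tag{A.5}
$$

*Step 4: duality.* The functions $\mathcal L\phi$ are dense among mean-zero functions in $L^2(\nu)$ [19]. For $f=\langle v,x\rangle$ with $v$ supported in $\Theta^-$, integration by parts and (A.5) give $|\langle f,\mathcal L\phi\rangle_\nu|\le C|v|\,\|\mathcal L\phi\|$. This is the covariance bound.

Write $\mathcal L=\sum_i\mathcal L_i$ by blocks, and let $q$ be the deviation of $x_i$ from its conditional mode. Then $|\nabla_iU|\le C(1+|q|)$, and
$$
c\int|q|^2f^2d\nu\le\int\langle q,\nabla_iU\rangle f^2d\nu=\int\big(m^2f^2+2f\langle q,\nabla_if\rangle\big)d\nu .
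$$
It follows that $\|\mathcal L_i\phi\|^2\le C(\|\nabla_i^2\phi\|^2+\|\nabla_i\phi\|^2)$. By (A.5),
$$
\sum_{i\in\Theta^-}\|\mathcal L_i\phi\|^2+t\sum_{i\in\Theta\setminus\Theta^-}\|\mathcal L_i\phi\|^2\le C\|\mathcal L\phi\|^2 .
$$
Each $\mathcal L_i\phi$ has conditional mean zero in block $i$. Cauchy–Schwarz in $\langle f,\mathcal L\phi\rangle_\nu=\sum_i\langle f,\mathcal L_i\phi\rangle_\nu$ proves (A.2). ∎

### A.3. Proof of Proposition 4.1

Part (a) is contained in Lemma A.1. For the other parts, condition on the values outside $\Theta$, and introduce observations
$$
Y_\alpha(s)=sx_\alpha+Z_\alpha(s)
$$
with independent Brownian motions $Z_\alpha$. Conditioning on $Y_\alpha(s)$ multiplies a density by $\exp(Y_\alpha(s)x_\alpha-sx_\alpha^2/2)$. On average, it does not increase any conditional entropy $\operatorname{Ent}$ or conditional variance $\operatorname{Var}$.

Let $t_0=c_2/B$ with $c_2$ small. First observe $Y(t_0)$ on the buffer $\Theta\setminus\Theta^-$. Call the observation *good* if its entries are bounded by $\theta_0$. Given any $x$ bounded by $B$ on the buffer, it is good with probability at least $1/2$.

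*Part (c).* Configurations with a value above $B$ on $\Theta_{j+1}\setminus\Theta^-$ contribute at most the last term. The remaining contribution to $\operatorname{Var}_{\Theta^-}f$ is at most twice the posterior variance, integrated over good observations and boundary values bounded by $B$. Apply (A.2) with $t=t_0$.

*Part (b).* Fix a good observation. Now observe $\Theta^-$ for $0\le s\le t_0$, and all of $\Theta$ for $s\ge t_0$. Let $J(s)$ be the $\mu$-expected relative entropy between the posteriors of $\mu$ and $\pi^\Theta$. As in (c), $\operatorname{Ent}_{\Theta^-}(\mu)$ is at most twice the integral of $J(0)$ over good observations.

The mismatched estimation identity [20, 12] states that $-J'(s)=\frac12\mathbb E|v_s|^2$. Here $v_s$ is the difference of the two posterior means on the coordinates being observed.

Let $s\le t_0$, and suppose $\|Y_{\Theta^-}(s)\|_\infty\le\theta_0/2$. Lemma A.1 gives $\|v_s\|_\infty\le B+C$ and bounds the covariance under all further small tilts. The variational formula for entropy, with test function $c\langle v_s,x\rangle/B$, shows that $|v_s|^2$ is at most $CB$ times the relative entropy of the posteriors.

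The complementary event has probability at most $2|\Theta|e^{-c/s}$. On it, strong convexity gives $|v_s|\le CB|\Theta|^{1/2}+|Y_{\Theta^-}(s)|/s$. Since $B\ge C\log(j+2)$, this event contributes at most $1$. Therefore $-J'\le CBJ+1$, and $J(0)\le2J(t_0)+\frac12$ when $c_2$ is small.

For $s\ge t_0$, the posterior of $\pi^\Theta$ is $s$-strongly log-concave. Talagrand's inequality $W_2^2\le2\,\mathrm{KL}/s$ gives $-J'\le J/s$. Thus $J(t_0)\le(t_1/t_0)J(t_1)$ for $t_1\ge1$.

It remains to show that, for a large constant $t_1$, the two posteriors $\tilde\mu,\nu$ at time $t_1$ satisfy
$$
\mathrm{KL}(\tilde\mu|\nu)\le4\sum_{\mathcal C}\operatorname{Ent}^\nu_{\mathcal C\cap\Theta}(\tilde\mu),\tag{A.6}
$$
where $\operatorname{Ent}^\nu$ uses the conditionals of $\nu$. This is a weak dependence estimate in the spirit of [21].

Let $\nu^x$ be the conditional law of one class given the other values $x$. It is a product over blocks. In each block, changing $x$ to $z$ changes the potential by a linear function plus a bounded function, up to a constant. The slope and the bound are at most $C$ times the norm of $x-z$ on adjacent blocks. By Gaussian concentration for strongly log-concave laws,
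$$
\log\int\frac{d\nu^x}{d\nu^z}\,d\nu^x\le C|x-z|^2,
$$
with $C$ independent of $t_1\ge1$. The variational formula then gives, for any law $\zeta$,
$$
\mathrm{KL}(\zeta|\nu^z)\le2\,\mathrm{KL}(\zeta|\nu^x)+C|x-z|^2 .
$$

Order the classes and expand $\mathrm{KL}(\tilde\mu|\nu)$ by the chain rule. For the term of $\mathcal C$, condition on the earlier classes and couple the later classes optimally in $W_2$. Their law under $\nu$ is $t_1$-strongly log-concave. Joint convexity, the last display and Talagrand's inequality bound this term by
$$
2\operatorname{Ent}^\nu_{\mathcal C\cap\Theta}(\tilde\mu)+Ct_1^{-1}\mathrm{KL}(\tilde\mu|\nu).
$$
The number of classes is bounded, so a large $t_1$ gives (A.6). Averaging over the observations proves (b). ∎

### A.4. Entropy balance under conditioning

Consider the first $2k$ truncated cycles from an admissible or $R$-bounded $x$. They contain at most $Ck^9$ updates. Free pixels outside $\Theta_{j_0+1}$ are never read, so we may set them to zero. By (4.2), all pixels stay in $[-k^{10},k^{10})$ except with probability $e^{-k}$. We restrict attention to such paths.

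Let $h=k^{-100}$ and $\eta=k^{-50}$, and divide each coordinate axis into cells $[ah,(a+1)h)$. A path is specified by its pattern of acceptances and its accepted values. Its *history* consists of the pattern and the cells of these values. The path law $\mathbb P$ has a density with one factor per update, either an accepted-move density or a rejection probability.

Within cells, an accepted-move density varies by a factor at most $1+\eta$, because its logarithm has Lipschitz constant $O_{\varepsilon'}(k^{10})$. Also $\mathsf r_i=\mathbb E(1-e^\Xi)_+$, and the integrand vanishes unless $|\xi|\ge c|g_i|-C$. Hence $\mathsf r_i$ varies within cells by at most $\eta e^{-c_3|g_i|^2}$, for a constant $c_3>0$.

Define the local, reversible, substochastic kernels
$$
P_i^\circ=(1-\eta)\big(P_i+\eta e^{-c_3|g_i|^2}I\big).
$$
Let $\bar{\mathbb P}$ be obtained by replacing every factor in $\mathbb P$ by its supremum over cells. Then
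$$
\mathbb P\le\bar{\mathbb P}\le2\,\mathbb P^\circ,\tag{A.7}
$$
where $\mathbb P^\circ$ uses the kernels $P_i^\circ$ and may start anywhere in the cell of $x$.

For a set $\mathcal G$ of histories, let $Q=\bar{\mathbb P}(\cdot\,|\,\mathcal G)$. Given the history, accepted values under $Q$ are independent and uniform in their cells. Moreover,
$$
\mathrm{KL}(Q|\mathbb P^\circ)\le\log\big(2/\bar{\mathbb P}(\mathcal G)\big).\tag{A.8}
$$
By the chain rule, the left side is a sum of nonnegative *costs* of the updates, each conditional on the past. Reordering commuting updates within a cycle does not change the total cost of the cycle.

Consider a step $u\to u'$ corresponding to a patch kernel $G^\circ$, built from the $P_i^\circ$ on a patch $\Lambda$. Condition on any collection of the other current blocks that includes those adjacent to $\Lambda$. Let $\Gamma$ be the law of $(u,u')$ under $Q$, with marginals $\mu,\mu'$. Define, averaging over the conditioning,
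$$
F=\mathrm{KL}(\mu|\rho),\qquad F'=\mathrm{KL}(\mu'|\rho),\qquad\mathsf a=\mathrm{KL}(\Gamma\,|\,\mu\otimes G^\circ).
$$
Let $\mathsf b$ be the analogue of $\mathsf a$ for $(u',u)$ and the reversed kernel. Both $\mathsf a$ and $\mathsf b$ are nonnegative and increase with the conditioning. Also, $\mathsf a$ is at most the cost of the step.

**Lemma A.2.** If $\mu$ and $\mu'$ have densities at most $h^{-|\Lambda|}$, then
$$
F-F'=\mathsf b-\mathsf a,\qquad F+F'\le C(\log k)(\mathsf a+\mathsf b+\eta).
$$

*Proof.* Work with the conditioning fixed. Both $F+\mathsf a$ and $F'+\mathsf b$ equal $\mathrm{KL}(\Gamma|\rho\otimes G^\circ)$, which gives the identity.

Write $\mu=f\rho$ and $\mu'=f'\rho$. Jensen's inequality gives
$$
\langle\sqrt f,G^\circ\sqrt{f'}\rangle_\rho\ge e^{-(\mathsf a+\mathsf b)/2}.
$$
By Lemma 2.3(c) and $\|G^\circ-G\|\le C\eta$, the left side is at most $1-c(\operatorname{Var}_\rho\sqrt f+\operatorname{Var}_\rho\sqrt{f'})+C\eta$. Hence
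$$
\int(\sqrt f-1)^2d\rho\le C(\mathsf a+\mathsf b+\eta).
$$

Estimate (A.1) also holds for $G^\circ$ after decreasing $c_1$, because an added rejection has weight at most $e^{-c_3|g_i|^2}$. Apply the variational formula for $\mathsf a$ to $c_1\big(H(u')-(1-c)H(u)-C\log k\big)_+$, and that for $\mathsf b$ to the reversed function. Adding the results gives
$$
\mathbb E_\Gamma\big(H(u)+H(u')-C\log k\big)_+\le C(\mathsf a+\mathsf b+\eta).
$$

Finally, $\log f\le H+C\log k$, and
$$
f\log f-f+1\le C(\sqrt f-1)^2(1+\log_+f).
$$
Since $(\sqrt f-1)^2\le f$ where $f\ge1$, the two preceding estimates bound $F$. The bound for $F'$ is symmetric. ∎

### A.5. Proof of Proposition 4.2

Fix $\alpha\in\Theta_{j_0}$. Let $\Lambda_j$ be the set of blocks within distance $j$ of the block of $\alpha$. Put
$$
\kappa^{-2}=C_1k\log^3k,\qquad w_j=e^{-\kappa j},
$$
with $C_1$ large, and give each pixel $\beta$ the weight $w_\beta$ of its block. Then $\sum_\beta w_\beta\le C\kappa^{-2}$.

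Take $Q$ as in Appendix A.4, with the initial values on $\Theta_{j_0}$ uniform in their cells. Define the local energy and local free energy by
$$
\mathcal E=\sum_\beta w_\beta V_\beta,\qquad\mathcal F=\mathbb E_Q\mathcal E-\sum_{j\ge0}(w_j-w_{j+1})S_j,
$$
where $S_j$ is the Shannon entropy of the cell of $x_{\Lambda_j}$. Admissibility gives $\mathcal F\le C\kappa^{-2}$ initially. Since $S_j\le C|\Lambda_j|\log k$, at all times
$$
\mathbb E_Q\mathcal E\le\mathcal F+C\kappa^{-2}\log k.
$$

*One update.* Consider a block at distance $j$. Let $\mathsf a$ now denote the full cost of its update. Compute $F,F',\mathsf b$ conditionally on the other blocks of $\Lambda_{j+1}$, and write $\Delta$ for increments. By Lemma A.2 and monotonicity in the conditioning,
$$
\Delta S_{j'}\ge\mathbb E_Q\Delta V+\mathsf b-\mathsf a\qquad(j'>j).
$$
Also $\Delta S_{j'}=0$ for $j'<j$. Therefore
$$
\Delta\mathcal F\le w_{j+1}(\mathsf a-\mathsf b)+C\kappa w_j\Big(|\Delta S_j|+\sum_\beta|\mathbb E_Q\Delta V_\beta|\Big),\tag{A.9}
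$$
where $\beta$ runs over the pixels within distance $r$ of the block.

By Pinsker's inequality, the old and new block can be coupled, given the other blocks of $\Lambda_{j+1}$, so that they differ with probability at most $\sqrt{F+F'}$. A block has at most $k^C$ possible cells. Fano's inequality gives
$$
|\Delta S_j|\le C(\log k)\big(\sqrt{F+F'}+\eta\big).
$$
Talagrand's inequality provides another coupling, with mean square distance at most $C(F+F')$. Since $\sqrt{1+V_\beta}$ is Lipschitz,
$$
|\mathbb E_Q\Delta V_\beta|\le C\sqrt{F+F'}\,\big(1+\mathbb E_QV_\beta(x)+\mathbb E_QV_\beta(x')\big)^{1/2}.
$$
Insert both bounds and Lemma A.2 into (A.9). Young's inequality absorbs $\mathsf b$ and leaves
$$
\Delta\mathcal F\le2\mathsf a+\eta+C\kappa^2(\log^3k)\,w_j\Big(1+\sum_\beta\mathbb E_Q\big[V_\beta(x)+V_\beta(x')\big]\Big).
$$
The error is of order $\kappa^2$ rather than $\kappa$. This is the diffusive gain.

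*Summation.* Each $V_\beta$ is affected by at most one update per color stage. Let $M$ be the maximum of $\mathbb E_Q\mathcal E$ over the initial time and the ends of the $8k$ stages. Summing gives
$$
M\le C\kappa^{-2}\log k+2\,\mathrm{KL}(Q|\mathbb P^\circ)+Ck\kappa^2(\log^3k)(\kappa^{-2}+M).
$$
For large $C_1$, this yields $M\le Ck\log^4k+4\,\mathrm{KL}(Q|\mathbb P^\circ)$.

Let $\mathcal G$ consist of the histories whose cell at the end of a given stage meets $\{\mathcal E>C_2k\log^4k\}$. The energy varies by less than $1$ on a cell. For large $C_2$, (A.8) forces $\bar{\mathbb P}(\mathcal G)\le2e^{-k\log^4k}$. By (A.7) and a union bound, with probability at least $1-2e^{-k}$ we have $\mathcal E\le C_2k\log^4k$ for all stages and all $\alpha$.

*From energy to pixel values.* On this event, put $v=wx$. Lemma 2.2(a) and the slow variation of $w$ give
$$
\|v\|_1\le Ck\log^4k,\qquad|Av|\le C\sqrt k\log^2k+C\kappa|v|.
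$$
Apply Lemma 2.2(c) with $L=k^{1/4}\le n$. The term $Ck^{1/8}\kappa|v|$ can be absorbed, so
$$
|x_\alpha|\le|v|\le Ck^{1-\gamma/4}\log^4k\le k^{1-\gamma/5}.\qquad∎
$$

### A.6. Proof of Proposition 4.3

We use the following reordering of a truncated cycle $P_{[j]}$. Fix a class $\mathcal C$. For each $i\in\mathcal C\cap\Theta_{j-4}$, collect the update of $i$ and all updates reachable from it through adjacent blocks of increasing color. They form a patch kernel on a patch $\Lambda^i$ within distance $3$ of $i$. These patches are pairwise non-adjacent, and their kernels can be moved to the end of the cycle. Given all other blocks, the patches are independent under $\pi$.

*Step 1: decay of entropy.* Suppose $k\le n^4$, and let $B=\lceil k^{1-\gamma/5}\rceil+1$. Let $\mathcal G_0$ be the set of histories in which:

- the pixels of $\Theta_{j_0}$ stay in $[-B,B)$;
- every block of $\Theta_{j_k}$ accepts a proposal during the first $k$ cycles.

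By Proposition 4.2 and Lemma 2.3(b), $\mathbb P(\mathcal G_0)\ge1-e^{-ck}$.

Take $\mathcal G\subset\mathcal G_0$ and $Q=\bar{\mathbb P}(\cdot|\mathcal G)$, now with the exact initial state $x$. Let $Q_s$ be the law after $s$ cycles, and put $F_s=\operatorname{Ent}_{\Theta_{j_s}}(Q_s)$. From time $k$ on, the values in $\Theta_{j_k}$ are uniform within cells. Thus Lemma A.2 applies, and
$$
F_k\le C|\Theta_{j_k}|(B^2+\log k)\le k^{11}.
$$

Let $k\le s<2k$, and let $\mathsf c_s$ be the cost of the cycle $P_{[j_s]}$. Reorder it for a class $\mathcal C$, treat each patch kernel as one step, and condition every step on all other current blocks. The identity in Lemma A.2 and $\Theta_{j_{s+1}}\subset\Theta_{j_s}$ give
$$
\sum_{\rm steps}(\mathsf a+\mathsf b)\le F_s-F_{s+1}+2\mathsf c_s .
$$
Expand $\operatorname{Ent}_{\cup_i\Lambda^i}(Q_{s+1})$ by the chain rule, in the order in which the patches are updated. Conditioning each term also on the old values of the later patches can only increase it. So this entropy is at most the sum of the quantities $F'$ over the patch steps.

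Sum over the classes, and apply Lemma A.2 and Proposition 4.1(b) with $j=j_s-4$. We obtain
$$
F_{s+1}\le CB(\log k)\,(F_s-F_{s+1}+2\mathsf c_s)+2 .
$$
Since $k/(B\log k)$ grows like a power of $k$, iteration and (A.8) give
$$
F_{2k}\le3+2\log\big(2/\bar{\mathbb P}(\mathcal G)\big).\tag{A.10}
$$

*Step 2: a bound on the conditional density.* Let $\Theta=\Theta_{j_{2k}}$. Let $\hat\mu$ be the distribution of the final state under $\bar{\mathbb P}$ restricted to $\mathcal G_0$. Put $\nu=\hat\mu\Pi_\Theta$, which has mass at most $2$, and $\hat f=d\hat\mu/d\nu$.

The conditional density of $\hat\mu$ on $\Theta$ depends only on the cells and on which outside blocks have never moved. The density of $\pi^\Theta$ varies by a factor less than $2$ on cells. Hence $\hat f$ varies by a factor less than $2$ over each history.

Let $\mathcal G$ consist of the histories in $\mathcal G_0$ on which $\hat f$ exceeds $2M$ with positive probability. Under $Q$, $\hat f>M$ almost surely, whereas $\pi^\Theta(\hat f>M)\le1/M$. Thus $F_{2k}\ge\log M$, and (A.10) gives $\bar{\mathbb P}(\mathcal G)\le CM^{-1/2}$. By (A.7),
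$$
\mu_{2k}=f_{2k}\,\nu+\mu_{\rm err},\qquad0\le f_{2k}\le2M,\qquad\mu_{\rm err}(\mathbb R^d)\le CM^{-1/2}+e^{-ck}.\tag{A.11}
$$
We take $M=e^{c_4k}$, with $c_4>0$ small.

If instead $k>n^4$ and $\|x\|_\infty\le R$, then (A.11) holds with $\nu=\pi$. Indeed, the uniform law on the initial cell is at most $e^{Cd\log k}\pi\le M\pi$, and $\pi P_i^\circ\le\pi$. Apply (A.7) on the event that every free block has moved.

*Step 3: geometric decay.* Evolve $f_{2k}\nu$ through the last $k$ cycles, and let $f_s$ be its density with respect to $\nu$. Put $v_s=\operatorname{Var}_{\Theta_{j_s}}f_s$.

Reorder the cycle $P_{[j_s]}$ for a class $\mathcal C$. Take the orthogonal (Hoeffding) decomposition, over the patches, of the density just before the patch kernels. By Lemma 2.3(c), a component involving $a$ patches shrinks by a factor at most $(1-c)^a$. Its squared norm is counted $a$ times in $\sum_i\operatorname{Var}_{\Lambda^i}f_{s+1}$. Since $a(1-c)^{2a}\le C$, summing over the classes gives
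$$
\sum_{i\in\Theta_{j_s-4}}\operatorname{Var}_if_{s+1}\le C\big(\|f_s\|_\nu^2-\|f_{s+1}\|_\nu^2\big)\le C(v_s-v_{s+1}).\tag{A.12}
$$

Apply Proposition 4.1(c) to $f_{s+1}$, with $B=k$ and $j=j_{s+1}+ak^2$, for each $a=1,\dots,k$. Every left side is at least $v_{s+1}$. The $k$ buffers are disjoint, so averaging over $a$ removes the factor $B$. By Proposition 4.1(a) for $\Theta_{j_{2k}}$, the exceptional events have $\nu$-measure at most $e^{-ck}$. Together with (A.12), this gives
$$
v_{s+1}\le C(v_s-v_{s+1})+CM^2e^{-ck}.
$$
Hence $v_{3k}\le CM^2e^{-ck}$. By Cauchy–Schwarz and (A.11),
$$
\|\mu_{3k}-\mu_{3k}\Pi_{\Theta_*}\|_{\rm tv}\le CMe^{-ck}+CM^{-1/2}.
$$
Choosing $c_4$ small completes the proof. ∎
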